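# The Worst Case of Steiner Tree Search with Dual Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

The DS\* algorithm of Fichte, Hecher, and Schidler solves the Steiner tree problem by a best-first search that accepts any lower bound as its heuristic. In particular, it accepts dual ascent, which is not consistent. The price is that a partial solution may be expanded repeatedly. So far, only an upper bound on this effect was available, and it was unclear whether dual ascent can trigger it on a large scale.

In this paper, we study the worst-case number of iterations of DS\* on networks with $n$ vertices, $k\ge3$ terminals, and binary encoded costs. For $k\le n^{c/\log\log n}$, where $c>0$ is a constant, we show that this number is $2^{\Theta(nk)}$. If $k$ is unrestricted, it is at least $2^{n^{2-o(1)}}$, but only $2^{o(n^2)}$. The upper bounds hold for every admissible heuristic. The lower bounds hold for dual ascent itself under the smallest-cut rule, with pruning, for a prescribed root and without preprocessing. Both directions rest on a connection to the Ruzsa–Szemerédi problem on induced matchings.

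## 1 Introduction

In the *Steiner tree problem (STP)*, we are given a network with $n$ vertices and seek a cheapest tree that contains $k$ given terminals. The Dreyfus-Wagner algorithm [3] solves STP by dynamic programming over tuples that consist of a vertex and a set of terminals. The Dijkstra-Steiner algorithm [8] visits these tuples in best-first order. It requires a *consistent* heuristic and needs at most $n2^{k-1}$ iterations.

Fichte, Hecher, and Schidler [4] extended this algorithm to arbitrary lower bounds, so-called *admissible* heuristics. Their algorithm DS\* can use Wong's dual ascent [15], which performs very well in their experiments. However, DS\* expands a tuple again whenever its cost improves. By counting expansions, they obtain the bound $\mathcal O(k(n+2^k)^{n+k})$.

Repeated expansion is familiar from A\*, but DS\* raises a question of its own. It searches the *same* network once for each set of terminals, and each search feeds into the next. Can the blow-ups of these searches multiply, although they share all vertices and edge costs? And can this happen with dual ascent, whose values are dictated by the network?

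**Contributions.** We answer both questions in the affirmative and show that the effect has a limit (Theorem 12).

1. For $3\le k\le n^{c/\log\log n}$, the worst case is $2^{\Theta(nk)}$ iterations, and dual ascent attains it. In this range, dual ascent is as bad as the worst admissible heuristic, up to a constant in the exponent. Three terminals already force exponentially many iterations, so DS\* with dual ascent is not a fixed-parameter algorithm.
2. For all $3\le k\le n$, the worst case lies between $2^{nk/2^{\mathcal O(\sqrt{\log k})}}$ and $(k2^{n-1})^{k-1}$. Hence DS\* may perform far more iterations than there are trees in the network. For fixed $k$, our upper bound replaces the previous $n^{n+\mathcal O(1)}$ by $2^{\mathcal O(n)}$.
3. The formula $2^{\Theta(nk)}$ fails for many terminals, since DS\* always stops after $2^{o(n^2)}$ iterations.

The lower bounds concern DS\* with a prescribed root and with the selection rule for dual ascent from [4]. They hold with or without pruning and for all ways of breaking ties. They use costs with $\mathcal O(nk)$ bits, and large costs are unavoidable. We make no claim about preprocessed instances.

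**Search with inconsistent heuristics.** Martelli [9] showed that A\* can need $2^{\Omega(n)}$ expansions if one may choose the heuristic values freely. We borrow his idea of making the search count in binary. Zhang et al. [16] observed that such behavior requires large costs. Variants of A\* that avoid it are due to Martelli [9], Mérő [10], and Helmert et al. [7]. Dual ascent has been studied as a bounding procedure [11, 12], and it is known to lose value when its cuts are entered several times. We turn this loss into a means of prescribing heuristic values. We are not aware of an earlier lower bound on the re-expansions that dual ascent causes.

**Induced matchings.** Ruzsa and Szemerédi [13] proved that a union of $n$ induced matchings on $n$ vertices has $o(n^2)$ edges, and that it can have $n^{2-o(1)}$. We use their construction and that of Fischer et al. [5]. Our $2^{o(n^2)}$ bound adapts their regularity argument to weighted paths. Related uses of induced matchings appear for distance preservers [2] and, in an ordered form, for dynamic matching [1].

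## 2 Preliminaries

Logarithms are to base 2. Statements marked with "⋆" are proved in full in the appendix.

**Networks and Steiner trees.** A *network* $N=(V,E,\sigma)$ is a connected simple graph with positive integer edge costs $\sigma$. An instance $(N,R)$ has terminals $R\subseteq V$. We fix a root $r\in R$ and let $R':=R\setminus\{r\}$. For $X\subseteq V$, let $\operatorname{csmt}(X)$ be the least cost of a tree containing $X$.

**The DS\* algorithm.** A *tuple* is a pair $(u,I)$ with $u\in V$ and $\emptyset\ne I\subseteq R'$. A heuristic $h^*$ is *admissible* if $0\le h^*(u,J)\le\operatorname{csmt}(J\cup\{u\})$ whenever $r\in J\subseteq R$.

DS\* [4, Listing 2] maintains a *value* $l(u,I)$ for each tuple, a queue $Q$, and a set $P$. At first, $P$ is empty and $Q$ consists of the *initial tuples* $(t,\{t\})$ with $t\in R'$. These have value $0$, and all other tuples have value $\infty$. Until $(r,R')\in P$, an *iteration* proceeds as follows.

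1. Remove from $Q$ a tuple $(u,I)$ of least *key* $l(u,I)+h^*(u,R\setminus I)$ and add it to $P$. We say that it is *expanded*.
2. For each $(u,J)\in P$ with $I\cap J=\emptyset$, offer $l(u,I)+l(u,J)$ to $(u,I\cup J)$. This is a *combination*.
3. For each edge $\{u,v\}$, offer $l(u,I)+\sigma(\{u,v\})$ to $(v,I)$. This is a *propagation*.

A tuple *accepts* an offer that is strictly below its value. It then takes the new value and enters $Q$, unless it is pruned. By induction, $l(u,I)\ge\operatorname{csmt}(I\cup\{u\})$ at all times.

An offer for the set $I$ is pruned only if it exceeds a bound $U(I)$. In [4, Appendix B.2], each finite $U(I)$ is obtained in one of two ways. Either it is some $l(u,I)$ plus the distance from a vertex of $I\cup\{u\}$ to a terminal outside $I$, or it is a sum $U(J)+U(I\setminus J)$. We only need the following consequence.

**(P)** We have $U(I)\ge\sum_i\operatorname{csmt}(J_i\cup\{x_i\})$ for some partition of $I$ into non-empty sets $J_i$ and some terminals $x_i\in R\setminus J_i$.

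**Dual ascent.** Let $r\in X\subseteq V$. Dual ascent [15], [4, Listing 3] replaces each edge by two opposite arcs, whose *reduced costs* start at the cost of the edge. The *cut* of a vertex $x$ is the set of vertices that reach $x$ along arcs of reduced cost zero. At first, all vertices of $X\setminus\{r\}$ are *active*.

While there are active vertices, one whose cut has the fewest entering arcs is selected [4, Section 4.1]. If its cut contains $r$ or another active vertex, it becomes inactive. Otherwise, its cut is *raised*: the least reduced cost of an entering arc is subtracted from all entering arcs. We denote the sum of these amounts by $\operatorname{da}(X)$. The resulting heuristic is $h^*_{\rm da}(u,J):=\operatorname{da}(J\cup\{u\})$. We use two standard facts.

**(D1)** Assign non-negative amounts to vertex sets that meet $X$ and avoid $r$. Suppose that each arc costs at least the total amount of the sets it enters. Then the sum of all amounts is at most $\operatorname{csmt}(X)$, since a tree directed away from $r$ enters each such set. In particular, $h^*_{\rm da}$ is admissible.

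**(D2)** Repeatedly raising the cut of one vertex $x$ is Dijkstra's algorithm. A vertex joins the cut when the total amount equals its distance to $x$, measured in the reduced costs from before these raises.

**Induced matchings.** A matching in a graph is *induced* if the graph has no other edge between the vertices it covers.

**Proposition 1** ([5, 13]; see also [6, Section 1]). *For all sufficiently large integers $s$, the following graphs exist.*

1. *A graph on $s$ vertices whose edges are partitioned into $s^{\Omega(1/\log\log s)}$ induced matchings, each of size $\Omega(s)$.*
2. *A graph on $3s$ vertices whose edges are partitioned into $s$ induced matchings, each of size at least $s/2^{\mathcal O(\sqrt{\log s})}$.*

Passing to the bipartite double cover doubles the numbers of vertices and edges and keeps the matchings induced [6, Lemma 3.3].

## 3 Upper Bounds for DS\*

In this section, we assume an instance with at most $n$ vertices and $k$ terminals, and any admissible heuristic. We first describe the paths along which DS\* can propagate a value. Then, we count them in two ways.

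### 3.1 Taut paths

**Definition 2.** A path is *taut* if every edge of the network between two non-consecutive vertices of the path costs strictly more than the subpath between them.

**Example 3.** Every induced path is taut, however expensive it is. In a triangle, two edges of cost $1$ form a taut path if the third edge costs $3$, but not if it costs $2$.

A taut path is determined by its first vertex and its vertex set. Indeed, the successor of each vertex is its unique cheapest neighbor among the remaining vertices.

Consider a value assigned to $(u,I)$. We trace it back through propagations until we arrive at an initial value or a combination. This gives vertices $v_0,\dots,v_p=u$, which we call the *trail* of the value.

**Lemma 4.** *Every trail is a taut path. Further, every finite value of $(u,I)$ is the sum of the costs of at most $2|I|-1$ taut paths.*

*Proof.* Let $\lambda_0<\dots<\lambda_p$ be the values along the trail. They were assigned in this order, and the value of a tuple never increases. Hence the vertices are distinct.

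Let $\{v_i,v_j\}$ be an edge with $j>i+1$. The expansion of $(v_i,I)$ offered $\lambda_i+\sigma(\{v_i,v_j\})$ to $(v_j,I)$. Since $\lambda_j$ was accepted later, we have $\lambda_j-\lambda_i<\sigma(\{v_i,v_j\})$. Thus the trail is taut.

The second claim follows by induction on $|I|$, because $\lambda_0$ is either $0$ or the sum of two values whose sets partition $I$. ∎

**Proposition 5.** *DS\* performs at most $(k2^{n-1})^{k-1}$ iterations.*

*Proof.* The *parent* of an iteration is the iteration that last set the value of the expanded tuple. Following parents back to an initial tuple gives a sequence of expanded tuples, the *history*. A tuple accepts a new value between any two of its expansions, so these expansions have different parents. By induction, different iterations have different histories.

The terminal sets in a history form a chain $J_1\subsetneq\dots\subsetneq J_p\subseteq R'$. To specify the chain, we record for each terminal of $R'$ the first set that contains it, if any. So there are at most $k^{k-1}$ chains.

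The tuples with set $J_i$ form a trail. It starts where the previous trail ends, or at the only element of $J_1$ if $i=1$. By Lemma 4, this leaves at most $2^{n-1}$ choices for each of the $p\le k-1$ trails. ∎

Lemma 4 also shows that all finite values are at most $2kn\sigma_{\max}$, where $\sigma_{\max}$ is the largest edge cost. Hence there are $\mathcal O(2^kkn^2\sigma_{\max})$ iterations, which explains why our lower bounds need large costs.

### 3.2 Many terminals

For $k=\Theta(n)$, Proposition 5 gives $2^{\mathcal O(n^2)}$. We improve this by showing that the trails behind one value use few distinct edges.

**Lemma 6** (⋆). *For every $\varepsilon>0$ and all sufficiently large $n$, any $2n$ taut paths in a network with at most $n$ vertices cover at most $\varepsilon n^2$ edges.*

*Proof (Idea).* For most edges $\{a,b\}$ of a taut path, $a$ is among the few cheapest neighbors of $b$ on that path, or vice versa. If many paths use different edges at $b$, those with expensive edges must therefore miss almost all cheap neighbors of $b$. The regularity lemma rules this out. See Appendix A. ∎

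**Proposition 7.** *DS\* performs at most $2^{o(n^2)}$ iterations, regardless of $k$.*

*Proof.* Fix $0<\varepsilon<1$ and let $n$ be large. By Lemmas 4 and 6, each finite value is the cost of a multiset of at most $2n^2$ edges, of which at most $\varepsilon n^2$ are distinct.

Such a multiset is determined by its support and by the partial sums of its multiplicities in a fixed edge order. Each of these is a subset of size at most $\varepsilon n^2$ of a set of size at most $2n^2$. Hence there are at most $(2\mathrm e/\varepsilon)^{2\varepsilon n^2}$ values. Each of the at most $n2^n$ tuples is expanded at most once per value. The claim follows as $\varepsilon\to0$. ∎

## 4 Lower Bounds for Dual Ascent

In this section, we assume a bipartite graph $G$ with parts $A=\{1,\dots,n_0\}$ and $B$, where $|B|\le n_0$. Its $m\ge1$ edges are partitioned into induced matchings $M_1,\dots,M_q$. We discard isolated vertices of $B$.

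We build an instance on which DS\* runs a binary counter with one bit per edge of $G$. Each terminal contributes the bits of one matching, and all matchings share the same vertices. Let

$$W:=(m+2)2^m,\qquad \Lambda:=(4n_0+4)W,\qquad \mu:=(q+1)\Lambda,\qquad K:=8n_0+9,\qquad L:=3K\mu .$$

### 4.1 The core

List the edges of $G$ matching by matching, and within a matching by increasing endpoint in $A$. Number them $m,m-1,\dots,1$ in this order.

The *core* $V_0$ consists of the set $B$, vertices $c_0,\dots,c_{n_0}$ and $p_0,\dots,p_q$, vertices $a^-,a^+$ for $a\in A$, and vertices $u_j,u_j'$ for $1\le j\le q$. It has the following edges.

| Edges | Range | Cost |
|---|---|---|
| $\{c_{a-1},c_a\}$ | $a\in A$ | $4W$ |
| $\{c_{a-1},a^-\}$, $\{a^+,c_a\}$ | $a\in A$ | $W$ |
| $\{a^-,b\}$ | $\{a,b\}$ is an edge of $G$ | $W$ |
| $\{b,a^+\}$ | $\{a,b\}$ is edge number $i$ | $W-2^{i-1}$ |
| $\{p_{j-1},u_j\}$, $\{u_j,c_0\}$, $\{c_{n_0},u'_j\}$, $\{u'_j,p_j\}$ | $1\le j\le q$ | $W$ |

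Every core vertex is within distance $2W$ of some $c_a$, so the core has diameter at most $\Lambda$.

*Spine $j$* is the path $p_{j-1},u_j,c_0,\dots,c_{n_0},u'_j,p_j$, which has cost $\Lambda$. If $\{a,b\}$ is edge number $i$, then *detour $i$* is the path $c_{a-1},a^-,b,a^+,c_a$. It is cheaper than the edge $\{c_{a-1},c_a\}$ by the *bonus* $2^{i-1}$, and we call $a^+$ its *gate*.

*Track $j$* consists of spine $j$ and the detours of the edges in $M_j$, all directed towards $p_j$. Since $M_j$ is induced, the core has no further edge between vertices of track $j$.

For $x$ on track $j$, let $\varphi_j(x)$ be $(j-1)\Lambda$ plus the cost of following the track from $p_{j-1}$ to $x$, with bonuses ignored. We define *potentials* on $V_0$ by $\pi_0:=0$ and, for $1\le j\le q$,

$$
\pi_j(x):=\begin{cases}
\varphi_j(x)-i2^m&\text{if $x$ is the gate of detour $i$ of track $j$,}\\
\varphi_j(x)&\text{if $x$ is any other vertex of track $j$,}\\
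(j-1)\Lambda&\text{otherwise.}
\end{cases}
$$

Observe that $(j-1)\Lambda\le\pi_j\le j\Lambda$ for $j\ge1$. Hence $\pi_0\le\pi_1\le\dots\le\pi_q$.

Intuitively, we want the search to follow track $j$ after it has collected $j$ terminals, and to order tuples by cost minus potential. It then stays on the track, postpones all gates, and opens later gates first.

**Example 8.** Let $G$ be a matching with two edges. The intended search first follows the spine and saves $0$. It then opens gate 1 and saves $1$. Next, it opens gate 2 and saves $2$, which also returns gate 1 to the queue. Finally, it opens gate 1 again and saves $3$.

### 4.2 Prescribing the values of dual ascent

We now extend the core such that dual ascent computes the potentials. Let $\gamma_j:=\pi_j/(K-1)$. We add vertices $t_j,y_j$ for $0\le j\le q$, vertices $z_0,\dots,z_{2K}$, and vertices $r,s_1,s_2$. We write $s_3:=z_{2K}$. In the following table, $x$ ranges over all of $V_0$.

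| Edges | Cost |
|---|---|
| $\{t_j,p_j\}$ | $3L$ |
| $\{t_j,y_j\}$ | $2L$ |
| $\{y_j,z_0\}$ | $L$ |
| $\{y_j,x\}$ | $2L+\gamma_j(x)$ |
| $\{z_{i-1},z_i\}$ for $1\le i\le 2K$ | $2\mu$ |
| $\{z_i,x\}$ for odd $i$ | $2L-\mu$ |
| $\{r,z_0\}$, $\{s_1,z_0\}$ | $\mu$ |
| $\{s_2,x\}$ | $3L$ |

Let $\nu\le20n_0+5q+26$ be the number of vertices so far. Finally, we add two sets $Z,Z'$ of $\nu$ vertices each. We join $s_3$ to all of $Z$, and all of $Z$ to all of $Z'$, by edges of cost $\mu$. The terminals are

$$R:=\{r,s_1,s_2,s_3,t_0,\dots,t_q\}.$$

Multiplying all costs by $K-1$ makes them integers and does not change the possible runs of either algorithm. We therefore work with the unscaled costs.

Let $I_j:=\{t_0,\dots,t_{j-1}\}$. A *core tuple* is a tuple $(v,I)$ with $v\in V_0$ and $I\subseteq I_q$. Its *level* is $\operatorname{lev}(I):=\min\{j\mid t_j\notin I\}$. Further, let $\Theta:=2\mu+(3q+8)L+3K\mu$.

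**Lemma 9** (⋆). *For every core tuple $(v,I)$ and all ways of breaking ties in dual ascent,*

$$h^*_{\rm da}(v,R\setminus I)=\Theta-3L|I|-\pi_{\operatorname{lev}(I)}(v).$$

*Further, $\operatorname{da}(R)=\Theta$ and $\operatorname{csmt}(R)\ge\Theta+(K-1)\mu$.*

*Proof (Idea).* Each remaining terminal $t_j$ links $y_j$ to the root. The cut of $v$ grows until it reaches the nearest such $y_j$, at distance $2L+\gamma_{\operatorname{lev}(I)}(v)$. Towards the end, the path $z_0,\dots,z_{2K}$ enters this cut $K$ times. Each further unit gained by $v$ therefore takes $K$ units away from $s_3$, which comes last. See Appendix B. ∎

### 4.3 The resulting bounds

**Theorem 10** (⋆). *Let $G$ be a bipartite graph with parts of size at most $n_0$ whose $m\ge1$ edges are partitioned into $q$ induced matchings. Then, there is a rooted instance with at most $60n_0+15q+78$ vertices and $q+5$ terminals on which DS\* with $h^*_{\rm da}$ expands one tuple at least $2^m$ times. This holds with or without pruning and for all ways of breaking ties. The costs have $\mathcal O(m+\log(n_0q))$ bits.*

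*Proof (Idea).* By Lemma 9, the search behaves as in Example 8 on the concatenation of all tracks. The keys involved are below $\operatorname{csmt}(R)$, so it cannot stop early. See Appendix C. ∎

A single matching needs fewer terminals.

**Proposition 11** (⋆). *For every $m\ge1$, there is a rooted instance with three terminals, $\mathcal O(m)$ vertices, and costs of $\mathcal O(m)$ bits on which DS\* with $h^*_{\rm da}$ performs at least $2^m$ iterations. Again, this holds with or without pruning and for all ways of breaking ties.*

Let $T(n,k)$ be the largest number of iterations of DS\* over all rooted instances with at most $n$ vertices and at most $k$ terminals, and over all admissible heuristics. Let $T_{\rm da}(n,k)\le T(n,k)$ be the same maximum for the heuristic $h^*_{\rm da}$.

**Theorem 12** (main result). *There are constants $c,c'>0$ such that the following holds for all sufficiently large $n$, with or without pruning.*

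1. *If $3\le k\le n^{c/\log\log n}$, then $\;2^{cnk}\le T_{\rm da}(n,k)\le T(n,k)\le2^{2nk}$.*
2. *If $3\le k\le n$, then $\;2^{nk/2^{c'\sqrt{\log k}}}\le T_{\rm da}(n,k)\le T(n,k)\le(k2^{n-1})^{k-1}$.*
3. *We have $\;2^{n^{2-o(1)}}\le T_{\rm da}(n,n)\le T(n,n)\le2^{o(n^2)}$.*

*Proof.* The upper bounds follow from Propositions 5 and 7. For bounded $k$, the lower bounds follow from Proposition 11. So let $k$ be large.

For (1), take the graph of Proposition 1(1) with $s=\lfloor n/100\rfloor$ and keep $q=k-5$ of its matchings. This is possible if $c$ is small enough. The double cover has $n_0\le n/100$ and $m=\Omega(nk)$.

For (2), let $q:=\min\{k-5,\lfloor n/300\rfloor\}$, so that $q=\Theta(k)$. Take $\lfloor n/(300q)\rfloor$ disjoint copies of the graph of Proposition 1(2) with $s=q$, and unite corresponding matchings. The double cover has $n_0\le n/100$ and $m\ge nk/2^{\mathcal O(\sqrt{\log k})}$.

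In both cases $60n_0+15q+78\le n$, so Theorem 10 applies. The lower bound in (3) is the case $k=n$ of (2). ∎

## 5 Conclusion and Future Work

We showed that the re-expansions of DS\* multiply across terminal sets, and that dual ascent suffices to cause this. For few terminals, this determines the worst case up to a constant in the exponent. For unrestricted $k$, the exponent is $n^{2-o(1)}$, but not of order $n^2$.

We leave the remaining subpolynomial factor in the exponent open. By Theorem 10, a union of $n$ induced matchings on $n$ vertices has at most $\log T_{\rm da}(75n+78,n+5)$ edges. Hence denser Ruzsa–Szemerédi graphs give harder instances, and every upper bound for DS\* gives an upper bound for these graphs. We do not know a reduction in the other direction. It would also be interesting to see whether the lower bounds survive preprocessing and a free choice of the root.

## A Edges Covered by Taut Paths

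We use the regularity lemma [14] in the following form. For every $\eta>0$, there is an $\ell_0$ such that the vertices of every sufficiently large graph can be split into $\ell$ classes with these properties:

- We have $1/\eta\le\ell\le\ell_0$, and the sizes of the classes differ by at most one.
- All but $\eta\ell^2$ pairs $(X,Y)$ of classes are *regular*. This means that all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\eta|X|$ and $|Y'|\ge\eta|Y|$ have an edge density within $\eta$ of that of $(X,Y)$.

*Proof of Lemma 6.* Fix $\eta>0$ and let $D:=\lceil1/\eta\rceil$. We show that for large $n$, the paths cover $\mathcal O(\eta n^2)$ edges, where the implied constant is absolute.

*Step 1: Cheap neighbors.* Cut each path into at most $\lceil n/D\rceil$ blocks of at most $D$ consecutive edges. Mark one most expensive edge in each block. This marks $\mathcal O(\eta n^2)$ edges.

For each covered edge that is never marked, fix one path $S$ that contains it. Write the edge as $\{a,b\}$, where $b$ is the endpoint that is closer along $S$ to the marked edge of its block. This gives a *triple* $(b,a,S)$. We claim:

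**(A)** At most $D$ vertices of $S$ are joined to $b$ by an edge of cost at most $\sigma(\{a,b\})$.

Indeed, $b$ is an inner vertex of the block. If a vertex $x$ of $S$ lies outside the block, then the subpath from $b$ to $x$ has at least two edges. It contains either $\{a,b\}$ or the marked edge. By tautness, an edge $\{b,x\}$ costs more than $\{a,b\}$. This proves (A).

For each $b$, list the triples $(b,a,S)$ by non-decreasing $\sigma(\{a,b\})$. The vertices $a$ in one list are distinct. So are the paths $S$, because the other edge of $S$ at $b$ is either marked or has its other endpoint closer to the marked edge. Moreover, each pair $(a,S)$ occurs in at most two triples overall.

*Step 2: Regularity.* Form the bipartite incidence graph between the vertices and the paths, padded with isolated vertices to order $3n$. Apply the regularity lemma to it. Call a triple $(b,a,S)$ *exceptional* in each of the following cases.

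1. The elements $a$ and $S$ lie in the same class, in an irregular pair, or in a pair of density below $2\eta$.
2. For the class $X$ of $a$, the triple is among the first $\lceil\eta|X|\rceil$ triples in the list of $b$ whose second entry lies in $X$.
3. For the class $Y$ of $S$, the triple is among the last $\lceil\eta|Y|\rceil$ triples in the list of $b$ whose path lies in $Y$.

Case 1 concerns $\mathcal O(\eta n^2)$ incidences and hence $\mathcal O(\eta n^2)$ triples. Cases 2 and 3 concern at most $2n(3\eta n+\ell_0)$ triples. It remains to show that every triple is exceptional.

Assume that $(b,a,S)$ is not, and let $X$ and $Y$ be the classes of $a$ and $S$. Let $X'\subseteq X$ consist of the second entries in $X$ of earlier triples in the list of $b$. Let $Y'\subseteq Y$ consist of the paths in $Y$ of later triples. Then $|X'|\ge\eta|X|$ and $|Y'|\ge\eta|Y|$, so $(X',Y')$ has density at least $\eta$.

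On the other hand, (A) applied to the later triples shows that each path in $Y'$ contains at most $D$ vertices of $X'$. The density is therefore at most $D/|X'|\le D/(\eta\lfloor3n/\ell_0\rfloor)$. This is below $\eta$ for large $n$, a contradiction. ∎

## B The Run of Dual Ascent

*Proof of Lemma 9.* Let $X:=(R\setminus I)\cup\{v\}$. Since the potentials are non-decreasing in $j$, we have

$$\gamma:=\min_{t_j\in X}\gamma_j(v)=\gamma_{\operatorname{lev}(I)}(v)<\mu .$$

We list the raises of each active vertex. In (1)–(5), sets raised for different vertices are disjoint. They thus reduce different arcs, however the steps are interleaved.

**(1)** The terminal $s_1$ raises $\{s_1\}$ and then $\{s_1,z_0\}$, each by $\mu$. Afterwards, the arc $(r,z_0)$ has reduced cost zero. Both sets have at most $q+3$ entering arcs.

**(2)** Each $t_j\in X$ raises $\{t_j\}$ by $2L$ and then $\{t_j,y_j\}$ by $L$. The second set has $|V_0|+2>q+3$ entering arcs, so it is raised after (1) is complete. Afterwards, the path $r,z_0,y_j,t_j$ has reduced cost zero.

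**(3)** The terminal $s_2$ raises $\{s_2\}$, which has $|V_0|$ entering arcs, by $3L$. From then on, its cut contains the cut of $v$. It is never raised again, because by (5), $v$ stays active until its cut contains $r$.

**(4)** The terminal $s_3$ raises $\{s_3\}$ by $\mu$. Its cut is then $\{s_3\}\cup Z$, which has more than $\nu^2$ entering arcs.

**(5)** The cut of $v$ grows as in (D2). The core has diameter at most $\Lambda$, and every arc entering it costs at least $2L-\mu$. Hence the cut first grows to exactly $V_0$. This set has more than $|V_0|+2$ entering arcs, so it is raised only after (1)–(3) are complete.

The vertices $z_i$ with odd $i$ join at total amount $2L-\mu$. The function $\gamma_j$ varies by at most $\Lambda/(K-1)=W/2$, which is less than the cost of any core edge. Hence the distance from $y_j$ to $v$ is $2L+\gamma_j(v)$ for every $y_j$ reached up to amount $2L+\gamma$, and no other $y_j$ is reached by then.

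No further vertex can join before amount $2L+\mu$, except through some $y_j$ with $t_j\in X$. The first such $y_j$ joins at amount $2L+\gamma$. By (2), the root joins with it, and the growth ends. Each arc $(z_{i\pm1},z_i)$ with odd $i$ now has reduced cost $2\mu-(\mu+\gamma)=\mu-\gamma>0$.

In particular, the arc $(s_3,z_{2K-1})$ keeps a positive reduced cost. The cuts of all active vertices other than $s_3$ therefore avoid $\{s_3\}\cup Z\cup Z'$, and they have fewer than $\nu^2$ entering arcs. So after (4), the terminal $s_3$ waits until it is the only active vertex.

By (D2), the total contribution of $s_3$, including (4), is the distance from $r$ to $s_3$ under the reductions made by the other vertices. The path $r,z_0,\dots,z_{2K}$ has reduced cost $K(\mu-\gamma)+2K\mu$. Every other path uses an arc from the core to some $z_i$, which still costs $2L-\mu>3K\mu$. Summing up, we obtain

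$$
\operatorname{da}(X)=2\mu+3L(q+1-|I|)+3L+(2L+\gamma)+K(3\mu-\gamma)=\Theta-3L|I|-(K-1)\gamma .
$$

This is the first claim.

For $X=R$, there is no active vertex in the core. After (3), the terminal $s_2$ continues as in (5), with all core vertices at distance zero. It reaches $y_0$ after a further amount of $2L$. The same computation with $I=\emptyset$ and $\gamma=0$ gives $\operatorname{da}(R)=\Theta$.

For the last claim, we apply (D1) to the following sets:

- the sets of (1)–(3) for $X=R$, with the same amounts;
- the set $V_0\cup\{s_2\}$, with amount $2L-\mu$;
- the sets $\{z_i,\dots,z_{2K}\}\cup Z\cup Z'$ for $1\le i\le2K$, each with amount $2\mu$.

No arc enters sets from two different items. The first item is feasible by (1)–(3). Every arc entering $V_0\cup\{s_2\}$ costs at least $2L-\mu$. In the third item, the arc $(z_{i-1},z_i)$ receives $2\mu$, and an arc from the core to $z_i$ receives at most $4K\mu\le2L-\mu$. The amounts sum to $\Theta+(K-1)\mu$. ∎

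## C Correctness Proof of the Counter

We consider a run of DS\* with $h^*_{\rm da}$ on the instance of Section 4. The *excess* of a value of a tuple is the resulting key minus $\Theta$. By Lemma 9, initial tuples have excess $0$. A value $l$ of a core tuple $(v,I)$ has excess

$$l-3L|I|-\pi_{\operatorname{lev}(I)}(v).$$

We first show that neither pruning nor the vertices outside the core can interfere.

**Lemma 13.** *Let $\emptyset\neq I\subseteq I_q$. Then $U(I)\ge3L|I|+\mu$. Further, each offer from a non-initial tuple $(x,I)$ with $x\notin V_0$ to a core tuple is at least $3L|I|+\mu$.*

*Proof.* Let $E_j$ be the set of edges incident to $t_j$ or $y_j$. These sets are pairwise disjoint. A tree that contains $t_j$ and a vertex outside $\{t_j,y_j\}$ spends at least $3L$ on $E_j$.

Let $t\in R\setminus I$. Each edge at $t$ costs at least $\mu$ and lies in no $E_j$ with $t_j\in I$. Hence $\operatorname{csmt}(I\cup\{t\})\ge3L|I|+\mu$. The same holds for every non-empty subset of $I$, so (P) gives the first claim.

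For the second claim, we have $l(x,I)\ge3L|I|$ if $|I|\ge2$, and $l(x,I)\ge2L$ if $|I|=1$. The edge into the core costs at least $2L-\mu\ge L+\mu$. ∎

The *course* is the acyclic digraph on the tuples $(x,I_j)$, where $1\le j\le q$ and $x$ lies on track $j$. It has the arcs of the tracks, and the arcs from $(p_j,I_j)$ to $(p_j,I_{j+1})$ for $1\le j<q$. It passes the detours in the order $m,\dots,1$. We use the terms spine, detour, and gate for its tuples as well.

We call the following values *good*:

- For $0\le j<q$, the value $0$ of $(t_j,\{t_j\})$ and the value $3L$ of $(p_j,\{t_j\})$.
- For $(x,I_j)$ on the course, each value $3Lj+\varphi_j(x)-w$, where $w$ is the sum of the bonuses along some directed path from $(p_0,I_1)$ to $(x,I_j)$. A bonus counts as soon as the path reaches its gate. We call $w$ the *saving* and note that $0\le w<2^m$.

A tuple is *good* if its current value is good. The good gate of detour $i$ has an excess in the interval $((i-1)2^m,\,i2^m]$. Every other good tuple has excess at most $0$. We call a value *bad* if its excess is greater than $m2^m$.

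**Lemma 14** (Loop Invariant). *Suppose that $Q$ contained a good tuple at the beginning of every iteration so far. Then, the following holds.*

- **H1** *Every core tuple in $P$ is good, and $(r,R')\notin P$.*
- **H2** *Every offer made to a core tuple is either bad or one of the following good offers: the value $3L$ from $(t_j,\{t_j\})$ to $(p_j,\{t_j\})$, or an offer along an arc of the course.*
- **H3** *No good offer has been pruned.*

*Proof.* We proceed by induction on the iterations. Since $Q$ contains a good tuple, the expanded tuple has excess at most $m2^m$. It is not $(r,R')$, whose excess is at least $(K-1)\mu$ by Lemma 9. If it is a core tuple, then it is good by H2. We now distinguish the ways in which a core tuple can receive an offer.

*Case 1: Propagation from outside the core.* The initial tuple $(t_j,\{t_j\})$ makes the stated good offer. By Lemma 13, every other offer has excess at least $\mu-q\Lambda=\Lambda$, so it is bad.

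*Case 2: Propagation from $(p_j,\{t_j\})$ with $j\ge1$.* The level is $0$, so the offer has excess $W$ and is bad.

*Case 3: Propagation from $(x,I_j)$ on the course to $(v,I_j)$.* Along an arc of the course, the offer is good. Otherwise, since the track is an induced subgraph, $v$ either precedes $x$ on the track or lies off the track. In both situations, $\pi_j(v)\le\varphi_j(x)$. The saving is below $2^m$ and the edge costs more than $W-2^m$. So the excess is greater than $W-2^{m+1}=m2^m$.

*Case 4: Combination.* Both partners are core tuples in $P$, and hence good. All sets $I_j$ contain $t_0$, and for $j\ge1$ the only core tuple with set $\{t_j\}$ that can be good is $(p_j,\{t_j\})$. Since the two sets are disjoint, the partners are $(p_j,I_j)$ and $(p_j,\{t_j\})$. As $\varphi_j(p_j)=\varphi_{j+1}(p_j)$, the offer to $(p_j,I_{j+1})$ is good and preserves the saving.

This proves H2. A good tuple rejects bad offers and thus stays good, which gives H1. Finally, a good value for the set $I$ is at most $3L|I|+q\Lambda$. This is below $U(I)$ by Lemma 13, which gives H3. ∎

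*Proof of Theorem 10.* The bounds on the size of the instance follow from the construction.

The run is finite by Proposition 5. By Lemma 14, it continues as long as $Q$ has contained a good tuple throughout. During this time, a tuple that is not yet good accepts every good offer, and a good tuple accepts exactly the good offers of larger saving. Bad offers thus have no influence on the good values, and it suffices to follow the expansions of good tuples.

For $w=\sum_{i=1}^mw_i2^{i-1}$ with $w_i\in\{0,1\}$, we say that the run is in *state $w$* if the following holds.

- **S1** Each spine tuple is good. Its saving is the sum of $w_i2^{i-1}$ over the detours $i$ that end at or before it.
- **S2** The inner tuples of each detour have the values obtained by following the detour from the current value of its first tuple.
- **S3** The good tuples in $Q$ are exactly the gates of the detours $i$ with $w_i=0$. Further, $(p_j,\{t_j\})\in P$ for all $j<q$.

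Initially, $Q$ contains the good tuples $(t_j,\{t_j\})$ with $j<q$. No good gate is expanded while $Q$ contains a good tuple that is not a gate. Hence all tuples $(p_j,\{t_j\})$ with $j<q$ are expanded, saving $0$ spreads along all spines, and each detour is followed up to its gate. This gives state $0$.

Assume that the run is in state $w<2^m-1$, and let $i$ be least with $w_i=0$. By S3 and the ranges of the excesses, the next good tuple to be expanded is the gate of detour $i$. By S1 and S2, it offers to the last tuple of its detour the saving

$$2^{i-1}+\sum_{i'>i}w_{i'}2^{i'-1}=w+1 .$$

All spine tuples have saving at most $w$. So this tuple and all later spine tuples in turn accept the saving $w+1$ and are expanded. The detours $i-1,\dots,1$ start at such tuples. By S2, their inner tuples improve, and their gates return to $Q$. All of this happens before another good gate is expanded, and the values of earlier tuples on the course do not change. The run is then in state $w+1$.

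Hence the run passes through all states $0,\dots,2^m-1$. The last tuple $(p_q,I_q)$ of the course is expanded with each of these $2^m$ savings. ∎

*Proof of Proposition 11.* Let $G$ be a matching with $m=n_0$ edges, so that $q=1$. From the instance of Section 4, delete $r,s_1,s_2$ and all $t_j,y_j$. Join $z_0$ to each $x\in V_0$ by an edge of cost $2L+\gamma_1(x)$. The terminals are $p_0$, $s_3$, and the root $z_0$. Let $\Theta':=2L+3K\mu$.

For $v\in V_0$, dual ascent on $\{v,s_3,z_0\}$ consists of steps (4) and (5) of Appendix B, followed by the final growth of $s_3$. In (5), the cut of $v$ reaches the root directly at amount $2L+\gamma_1(v)$. Hence

$$h^*_{\rm da}(v,\{s_3,z_0\})=2L+\gamma_1(v)+K(3\mu-\gamma_1(v))=\Theta'-\pi_1(v).$$

We apply (D1) to $V_0$ with amount $2L-\mu$ and to the sets $\{z_i,\dots,z_{2K}\}\cup Z\cup Z'$, $1\le i\le 2K$, with amount $2\mu$ each. This shows that the optimum is at least $\Theta'+(K-1)\mu$.

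The core tuples are now the tuples $(v,\{p_0\})$ with $v\in V_0$, and a value $l$ has excess $l-\pi_1(v)$ over $\Theta'$. Every edge leaving the core costs at least $2L-\mu\ge\mu$. So $U(\{p_0\})$ and all offers from outside the core are at least $\mu$, which replaces Lemma 13.

The course is track 1, and it starts at the initial tuple $(p_0,\{p_0\})$. Its good values are $\varphi_1(x)-w$. Lemma 14 holds as before, with only Cases 1 and 3 occurring. The proof of Theorem 10 then shows that $(p_1,\{p_0\})$ is expanded at least $2^m$ times. ∎
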